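\documentclass[journal,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\h}{\tfrac{1}{2}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bc}{{\boldsymbol{c}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bH}{{\boldsymbol{H}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bN}{{\boldsymbol{N}}}
\newcommand{\bR}{{\boldsymbol{R}}}
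\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bzero}{{\boldsymbol{0}}}

\title{Glued root lattices are not optimal quantizers above 207 dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In every dimension up to 12, the best known lattice quantizer can be
obtained by gluing scaled root lattices, with glue vectors from their
duals. We determine the limit of this construction. Over all dimensions,
components, scale factors, and glue groups, the infimum of the normalized
second moment is $0.059838\ldots$, which is $0.0945$ dB above the limit
for unrestricted lattices. No such lattice is optimal above 207
dimensions. The obstacle is mirror symmetry. As the dimension $n$ tends to
infinity, requiring $k$ independent reflections multiplies the smallest
possible normalized second moment by $\exp((2\delta+o(1))k/n)$, where
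$\delta=0.01088\ldots$, uniformly for $1\le k\le n$. In particular,
optimal lattice quantizers in sufficiently high dimensions have no
reflection symmetry.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{lattice quantizer} problem asks which lattice
of a given dimension and density lies closest, in mean square, to a random
point in space \cite[Ch.~2]{splag}. Its figure of merit, the
\emph{normalized second moment} (NSM), governs both the distortion of
lattice source codes and the shaping gain of lattice constellations
\cite{zamir14}.

The problem was solved in two dimensions in 1959 \cite{fejestoth59}, in
three in 1983 \cite{barnes83}, and in four in a recent preprint
\cite{liu26}. As the dimension $n$ grows, the smallest NSM tends to
$1/(2\pi e)\approx0.058550$ \cite{zamir96}, and Ordentlich showed that it
is within a factor $1+O(1/n)$ of the NSM of a ball \cite{ordentlich25}.
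Little is known about the structure of optimal lattices, beyond the facts
that their quantization error is white \cite{zamir96} and that they are
not products \cite{agrell23}.

Agrell, Pook-Kolb, and Allen proposed improving products by
\emph{gluing} \cite{glued}. Starting from $E_6\times E_6$ and
$D_6\times D_6$, they proved that the Coxeter--Todd lattice $K_{12}$ is
not optimal, and they suggested applying the method in other dimensions.
(Lattices that surpass $K_{12}$ had also been found by Kudryashov and
Yurkov \cite{kudryashov10}; see \cite{parametric}.) Their result completes
a pattern. The best known lattice quantizers for $n=1,\ldots,12$ are now
$\Z$, $A_2$, $A_3^*$, $D_4$, $D_5^*$, $E_6^*$, $E_7^*$, $E_8$, a glued
$D_8\times2a\Z$, $D_{10}^+$, $A_{11}^3$, and a glued $D_6\times D_6$
\cite{allen21,glued,optimization}. All twelve are \emph{glued root
lattices,} whereas $K_{12}$ is not.

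The asymptotic performance of one family of glued root lattices is known.
Gluing equally scaled copies of $A_1$ is the same as applying
Construction~A to a binary code. Kudryashov and Yurkov analyzed such
lattices by random coding \cite{kudryashov07}, and Wang and He derived
matching asymptotic bounds for binary codes, with a loss of $0.0945$ dB
\cite[Sec.~II]{wang08}. This is the closest earlier work that we know of.
It relies on the coordinate structure of the code, and it does not cover
general root lattices, unequal scale factors, or lattices in which only a
part is built from roots.

In this paper, we prove that no other choice of root lattices lowers the
limit, and that no glued root lattice is optimal for $n\ge208$. The
proofs use only that these lattices are symmetric under reflections. We
also determine the asymptotic cost of any number of independent
reflections, from one to $n$, by means of lower bounds and glued lattices
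that attain them. It turns out that a single reflection rules out
optimality if $n$ is large enough. The main idea is that the mirrors of a
lattice satisfy the hypothesis of the geometric Brascamp--Lieb inequality,
which reduces all root systems to the same one-dimensional problem.

\section{Lattice Fundamentals}

We use row vectors and natural logarithms. Let $L$ be a lattice that spans
$\R^n$, let $\Omega(L)$ be its \emph{Voronoi region,} and let $V(L)$ be
the volume of that region. The \emph{mean square error} is
$Q(L)\triangleq\E\|\bX\|^2$, where $\bX$ is uniform in $\Omega(L)$, and
the NSM is $G\triangleq Q/(nV^{2/n})$. A lattice is \emph{optimal} if no
lattice of the same dimension has a smaller NSM. It is convenient to work
with the \emph{loss}
\begin{align}
\Delta(L)&\triangleq\frac n2\ln(2\pi eG)\notag\\
&=\min_{t>0}\Big[tQ+\frac n2\ln\frac\pi t-\ln V\Big].\label{e:loss}
\end{align}

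If a random vector $\bX$ in $\R^n$ has differential entropy $h(\bX)$, then
its \emph{divergence} from the standard Gaussian is
\begin{align}
\cD(\bX)\triangleq\h\E\|\bX\|^2+\frac n2\ln2\pi-h(\bX).
\end{align}
We call $L$ \emph{normalized} if it is scaled so that $Q=n$. Then
$\Delta(L)=\cD(\bX)$ for $\bX$ uniform in $\Omega(L)$ \cite{zamir96}. The
loss of a product of normalized lattices is therefore the sum of their
losses.

Replacing $\Omega(L)$ in \eqref{e:loss} by a $d$-dimensional ball gives
the loss
\begin{align}
\beta_d\triangleq\ln\big((d/2)!\big)-\frac d2\ln\frac{d+2}{2e},
\end{align}
with $\beta_0=0$. A ball minimizes the second moment for a given volume.
Setting $t=1/2$ in \eqref{e:loss}, we thus obtain the \emph{sphere bound:}
$\cD(\bX)\ge\beta_d$ whenever $\bX$ is uniform on a bounded set in $\R^d$.
The derivative of $\beta_d$ with respect to $d$ is
$(\psi(a)-\ln a+1/a)/2$, where $a=d/2+1$ and $\psi$ is the digamma
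function. Since $-1/a<\psi(a)-\ln a<-1/(2a)$,
\begin{align}\label{e:beta}
0\le\beta_n-\beta_d\le\frac12\ln\frac{n+2}{d+2},\qquad0\le d\le n.
\end{align}

A \emph{random lattice} of volume $V$ in $\R^d$, $d\ge2$, is drawn from
the unique $\mathrm{SL}_d(\R)$-invariant probability measure on such
lattices. Let $\by$ be uniform in its Voronoi region. For $1\le j\le d$
and measurable $g\ge0$,
\begin{align}\label{e:siegel}
\E\sum g(\by-\bc_1,\ldots,\by-\bc_j)=V^{-j}\int_{\R^{dj}}g,
\end{align}
where the sum is over all affinely independent $j$-tuples of lattice
points. A tuple is \emph{primitive} if
$\bc_2-\bc_1,\ldots,\bc_j-\bc_1$ can be extended to a lattice basis. If
only primitive tuples are included, then the right-hand side is divided by
$\prod_{i=0}^{j-2}\zeta(d-i)$. These are the mean value formulas of Siegel
and Rogers \cite{siegel45,rogers55}, applied to the $j-1$ differences
after integrating over $\by-\bc_1$.

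By \eqref{e:siegel}, the number of lattice points in a ball of volume $vV$
centered at $\by$ has mean $v$ and second moment $v+v^2$. By the
Cauchy--Schwarz inequality,
\begin{align}\label{e:void}
\Pr\{\text{the ball contains no lattice point}\}\le\frac1{1+v}.
\end{align}
Integrating \eqref{e:void} with $d=n\ge3$ shows that the mean NSM is at
most $(1+2/n)\,x/\sin x$ times that of a ball, where $x=2\pi/n$. This is
Ordentlich's bound \cite{ordentlich25}. Let $\Delta_n$ be the infimum of
the loss over all $n$-dimensional lattices. Because
$\ln(x/\sin x)\le x^2/5$ for $0<x\le1$,
\begin{align}\label{e:ord}
\Delta_n\le\beta_n+1+4/n,\qquad n\ge7.
\end{align}
Since $\Delta(\Z^n)<0.18n$, we have $\beta_n\le\Delta_n\le\beta_n+2$ for
all $n\ge0$, where $\Delta_0\triangleq0$.

\section{Gluing and Mirrors}\label{s:mirrors}

Let $L_1,\ldots,L_m$ be root lattices of type $A$, $D$, or $E$, with roots
of squared length $2$, and let $s_1,\ldots,s_m>0$. A \emph{glued root
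lattice} is a lattice $L$ such that
\begin{align}\label{e:glued}
s_1L_1\times\cdots\times s_mL_m\subseteq L\subseteq
s_1L_1^*\times\cdots\times s_mL_m^*,
\end{align}
where $L_i^*$ is the dual of $L_i$. This is the construction of
\cite{glued} for root lattice components, with the scale factors of
\cite{parametric}. The cosets of the left-hand side in the right-hand side
are represented by \emph{glue words.}

A unit vector $\bu$ is a \emph{mirror} of a lattice $L$ if the reflection
$\bx\mapsto\bx-2(\bx\cdot\bu)\bu$ maps $L$ onto itself. The \emph{mirror
rank} of $L$ is the dimension of the span of its mirrors. In
\eqref{e:glued}, the reflection in a root of $L_i$ changes each vector of
$L$ by a vector of $s_iL_i$. Hence every glued root lattice has mirror
rank $n$. We denote by $\Delta_{n,k}$ and $G_{n,k}$ the infima of the loss
and the NSM over all $n$-dimensional lattices of mirror rank at least $k$,
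so that $\Delta_{n,0}=\Delta_n$.

If $\bu$ is a mirror, then $2(\bx\cdot\bu)\bu\in L$ for all $\bx\in L$.
Writing $L\cap\R\bu=2a_\bu\Z\bu$ with $a_\bu>0$, we get
\begin{align}\label{e:layers}
2a_\bu\bu\in L\quad\text{and}\quad
\bx\cdot\bu\in a_\bu\Z\ \text{ for all }\bx\in L.
\end{align}

We say that $L$ \emph{splits} along a subspace $W$ if
$K\triangleq L\cap W$ spans $W$ and $M\triangleq L\cap W^\perp$ spans
$W^\perp$. Then $L$ is glued from $K\times M$. Its orthogonal projection
$P$ onto $W$ is a lattice, $V(L)=V(P)V(M)$, and
\begin{align}\label{e:split}
L=\bigcup_i\,(K+\bp_i)\times(M+\bg_i),
\end{align}
where $\bp_i$ runs through coset representatives of $K$ in $P$. A random
vector in $W$ is \emph{admissible} if it has a density, lies in
$\Omega(K)$, and is uniform modulo $P$. An example is the projection onto
$W$ of a uniform vector in $\Omega(L)$.

Suppose that $W$ is spanned by mirrors, and let $U$ be the set of all
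mirrors in $W$. This set is finite, and it is mapped onto itself by the
reflection in any of its members. By \eqref{e:layers}, $K$ spans $W$ and
$P$ is discrete. The kernel $M$ of the projection then has rank
$n-\dim W$, so $L$ splits along $W$. Again by \eqref{e:layers}, every
admissible $\bX$ satisfies, for all $\bu\in U$,
\begin{align}\label{e:cond}
\frac{\bX\cdot\bu}{a_\bu}\text{ lies in $[-1,1]$ and is uniform modulo $1$.}
\end{align}
A Gaussian variable must be narrow to nearly satisfy the first requirement
and wide to nearly satisfy the second. We now quantify this conflict.

\section{Lower Bounds}

\subsection{Bounds in Every Dimension}

For $t>0$, let $\theta_t$ be the function of period $1$ that equals
$e^{-tx^2}+e^{-t(1-x)^2}$ on $[0,1)$. Let
$f_t(x)\triangleq e^{-tx^2}/\theta_t(x)$ on $[-1,1)$ and $f_t(x)\triangleq0$
elsewhere. Since $f_t(x)+f_t(x-1)=1$ on $[0,1)$, this is a probability
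density. It is the error density of the binary quantizers in
\cite[Eq.~(16)]{wang08}. Define
\begin{align}
\Phi(t)&\triangleq\frac12\ln\frac\pi t-\int_0^1\ln\theta_t(x)\dd x,
\label{e:phi}\\
\delta&\triangleq\inf_{t>0}\Phi(t),\qquad
G_*\triangleq\frac{e^{2\delta}}{2\pi e}.
\end{align}

\begin{lemma}\label{l:delta}
The infimum is attained at some $t_*>0$, and $0.010882<\delta<0.010885$.
Hence $G_*=0.059838\ldots$.
\end{lemma}

\begin{IEEEproof}
For $0\le x\le1/2$, we have
$\ln\theta_t(x)=\ln\theta_t(1-x)=-tx^2+\ln(1+e^{-t(1-2x)})$. Therefore
$\Psi(t)\triangleq t\Phi(t)$ is given by
\begin{align*}
\Psi(t)=\frac t2\ln\frac\pi t+\frac{t^2}{12}-\int_0^t\ln(1+e^{-y})\dd y.
\end{align*}
Thus $\Phi$ tends to infinity at $0$ and at $\infty$, and it has a
minimum. The function $t\Psi''(t)=t/6-1/2+t/(1+e^t)$ has derivative at
least $1/6+(1-t)/(1+e^t)\ge1/6-e^{-2}>0$. It is negative near $0$ and
positive at $3$. So for some $t_0<3$, $\Psi$ is concave on $(0,t_0]$ and
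convex on $[t_0,\infty)$.

The integral in $\Psi$ equals $\pi^2/12+\sum_{j\ge1}(-e^{-t})^j/j^2$. At
$t_1=3.7079$, to seven decimals, its value is $0.7980869$, while
$\h\ln(\pi/t_1)=-0.0828679$ and $\ln(1+e^{-t_1})=0.0242330$. These values
give
\begin{align*}
0.010882<\Psi'(t_1)<0.010883<\Phi(t_1)<0.010885.
\end{align*}
For $t\ge t_0$, convexity yields
$\Psi(t)\ge\Psi(t_1)+(t-t_1)\Psi'(t_1)\ge t\Psi'(t_1)$. For $t\le t_0$,
concavity and $\Psi(0^+)=0$ yield $\Phi(t)\ge\Phi(t_0)$. Hence
$\Psi'(t_1)\le\delta\le\Phi(t_1)$.
\end{IEEEproof}

Mirrors need not be orthogonal. To add up their contributions, we use
Ball's geometric form of the \emph{Brascamp--Lieb inequality}
\cite{ball89}. It states that if finitely many unit vectors $\bu\in\R^k$
and weights $c_\bu>0$ satisfy $\sum c_\bu\bu^\T\bu=\bI$, and if $q_\bu$
are probability densities on $\R$, then
\begin{align}\label{e:bl}
q(\bx)\triangleq\prod_\bu q_\bu(\bx\cdot\bu)^{c_\bu}
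\quad\text{satisfies}\quad\int_{\R^k}q\le1.
\end{align}
Its equivalence with an entropy inequality is due to Carlen and
Cordero-Erausquin \cite{carlen09}.

\begin{lemma}\label{l:key}
Let $U$ be a finite set of unit vectors that spans $\R^k$ and is mapped
onto itself by the reflection in each of its members. If $\bX$ has a
density and satisfies \eqref{e:cond} for all $\bu\in U$, with any
$a_\bu>0$, then $\cD(\bX)\ge k\delta$.
\end{lemma}

\begin{IEEEproof}
The matrix $\bS\triangleq\sum_{\bu\in U}\bu^\T\bu$ is positive definite
and commutes with the reflection in each $\bu\in U$. Therefore each $\bu$
is an eigenvector, say $\bu\bS^{-1}=c_\bu\bu$ with $c_\bu>0$. It follows
that $\sum c_\bu\bu^\T\bu=\bS\bS^{-1}=\bI$ and, taking traces,
$\sum c_\bu=k$. The standard Gaussian density in $\R^k$ thus factors as
$\varphi_k(\bx)=\prod\varphi_1(\bx\cdot\bu)^{c_\bu}$.

Let $t_\bu\triangleq a_\bu^2/2$ and
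$q_\bu(x)\triangleq f_{t_\bu}(x/a_\bu)/a_\bu$. For $|x|<a_\bu$,
\begin{align*}
\ln\frac{q_\bu(x)}{\varphi_1(x)}
=\frac12\ln\frac\pi{t_\bu}-\ln\theta_{t_\bu}(x/a_\bu).
\end{align*}
By \eqref{e:cond}, the mean of this expression at $x=\bX\cdot\bu$ is
exactly $\Phi(t_\bu)$. Since $\int q\le1$, Gibbs' inequality gives
$h(\bX)\le-\E\ln q(\bX)$. Hence
\begin{align*}
\cD(\bX)\ge\E\ln\frac{q(\bX)}{\varphi_k(\bX)}
=\sum_\bu c_\bu\Phi(t_\bu)\ge k\delta.
\end{align*}
\end{IEEEproof}

\begin{theorem}\label{t:lower}
If an $n$-dimensional lattice $L$ has mirror rank at least $k$, then
\begin{align}\label{e:lower}
\Delta(L)\ge k\delta+\beta_{n-k}.
\end{align}
In particular, every glued root lattice has $G>G_*$.
\end{theorem}

\begin{IEEEproof}
Normalize $L$ and let $W$ be spanned by $k$ independent mirrors. Write a
uniform vector in $\Omega(L)$ as $[\bX_1\;\bX_2]$, with $\bX_1\in W$ and
$\bX_2\in W^\perp$. By the chain rule, $\Delta(L)$ equals $\cD(\bX_1)$
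plus the mean divergence of the conditional distribution of $\bX_2$ given
$\bX_1$. Since $\bX_1$ is admissible, the first term is at least $k\delta$
by Lemma~\ref{l:key}. The conditional distribution is uniform on a slice
of $\Omega(L)$, so the second term is at least $\beta_{n-k}$. For a glued
root lattice, take $k=n-1$ and use $\beta_1=\h\ln(\pi e/6)>\delta$.
\end{IEEEproof}

By \eqref{e:beta}, even one mirror makes \eqref{e:lower} stronger than the
sphere bound when $n\ge45$.

The bound $G\ge G_*$ also holds for the nonlattice packings obtained from
a nonempty set of glue words that is not a group. Here $V$ is the volume
per point, and $\bX$ is the quantization error of a uniformly distributed
input. This error satisfies \eqref{e:cond} for every root direction, and
its density is at most $1/V$. Hence $h(\bX)\ge\ln V$, and after
normalization, $(n/2)\ln(2\pi eG)\ge\cD(\bX)\ge n\delta$.

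\subsection{A Sharper Bound in High Dimensions}

The gap between \eqref{e:ord} and the sphere bound is about $1$, which
hides the effect of a few mirrors. To detect them, we replace $\beta_d$ by
\begin{align}
Z_d\triangleq\h\ln(\pi d)-\gamma,
\end{align}
where $\gamma$ is Euler's constant. Up to $o(1)$, this is the loss that
corresponds to Zador's random coding bound \cite[Ch.~2]{splag}.

The next lemma serves only as a tool for this purpose. Its proof uses
\v{S}id\'ak's inequality \cite{sidak67}, which states that the probability
that a centered Gaussian vector lies in an intersection of
origin-symmetric slabs is at least the product of the probabilities of the
slabs. We combine it with the independence of the sum and difference of
two i.i.d.\ Gaussian vectors, a device familiar from Gaussian correlation
inequalities \cite{ssz98}.

\begin{lemma}\label{l:weighted}
Let $M$ be a lattice that spans $\R^d$. For finitely many $\bg_i\in\R^d$
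and $b_i\in\R$, let
$F(\by)\triangleq\min_i[b_i+\h\dist(\by,M+\bg_i)^2]$. If $\by$ is uniform
modulo $M$, then
\begin{align*}
\E F(\by)\ge Z_d-\ln\frac{(2\pi)^{d/2}\sum_ie^{-b_i}}{V(M)}-o(1)
\end{align*}
as $d\to\infty$, uniformly in all other data.
\end{lemma}

\begin{IEEEproof}
Consider any sequence of instances with $d\to\infty$. Adding a constant to
all $b_i$, we may assume that
$(2\pi)^{d/2}\sum_ie^{-b_i}=V(M)\sqrt{\pi d}$. The claim is then
$\liminf\E F\ge-\gamma$. Let $\bc$ run through the points of all the sets
$M+\bg_i$, with multiplicity, and let $b_\bc$ be the corresponding $b_i$.
By Stirling's inequality, a ball of squared radius $2r$ has volume
$(2\pi r)^{d/2}/(d/2)!\le(2\pi)^{d/2}e^r/\sqrt{\pi d}$. Hence, for all real
$\rho$,
\begin{align}\label{e:first}
\E\,\big|\{\bc\colon b_\bc+\h\|\by-\bc\|^2\le\rho\}\big|\le e^\rho.
\end{align}

Fix $\rho$ and $\epsilon>0$, and put $s\triangleq d^{-3/4}$. Let $\bz$,
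$\bN$, and $\bN'$ be independent, where $\bz$ is uniform modulo $M$ and
the other two are centered Gaussian vectors with covariance $s\bI$. Take
$\by=\bz+\bN'$. The points $\by+\bN$ and $\by-\bN$ are uniform modulo $M$,
and they are i.i.d.\ given $\bz$. Moreover,
$F(\by\pm\bN)=\tau+\min_\bc\ell_\bc^\pm$, where
\begin{align*}
\tau&\triangleq\h(\|\bN\|^2-sd),\\
\ell_\bc^\pm&\triangleq b_\bc+\h\|\by-\bc\|^2+\h sd\pm\bN\cdot(\by-\bc).
\end{align*}
The variable $\tau$ has mean $0$ and variance $s^2d/2\to0$.

Let $p_\bc\triangleq\Pr\{\ell_\bc^+\le\rho\mid\by\}$ and
$\lambda\triangleq\sum_\bc p_\bc$. Applying \eqref{e:first} to $\by+\bN$
for each fixed $\bN$,
\begin{align}\label{e:lambda}
\E\lambda\le\E e^{\rho+\tau}=e^{\rho-sd/2}(1-s)^{-d/2}=e^\rho+o(1).
\end{align}
The Chernoff bound $p_\bc\le\E[e^{(\rho-\ell_\bc^+)/2}\mid\by]$ gives
\begin{align*}
p_\bc^2\le\exp\big(\rho-b_\bc-\h sd-\h(1-\h s)\|\by-\bc\|^2\big).
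\end{align*}
Summing over $\bc$ and averaging over $\by$ yields a Gaussian integral, so
\begin{align}
\E\sum_\bc p_\bc^2&\le\sqrt{\pi d}\,e^{\rho-sd/2}(1-\h s)^{-d/2}\notag\\
&=\sqrt{\pi d}\,e^{\rho-sd/4+o(1)}\to0.\label{e:squares}
\end{align}

Given $\by$, the condition $\min(\ell_\bc^+,\ell_\bc^-)>\rho$ confines
$\bN$ to a symmetric slab of probability $\max(1-2p_\bc,0)$. This number
differs from $e^{-2p_\bc}$ by at most $2p_\bc^2$. By \v{S}id\'ak's
inequality, which extends to countably many slabs by taking limits, the
condition holds for all $\bc$ with probability at least
$e^{-2\lambda}-2\sum p_\bc^2$. Define
\begin{align*}
\alpha(\bz)&\triangleq\Pr\{F(\by+\bN)>\rho-\epsilon\mid\bz\},\\
\kappa(\bz)&\triangleq2\,\E\Big[\sum p_\bc^2\Bigm|\bz\Big]
+\Pr\{\tau<-\epsilon\}.
\end{align*}
Conditional independence and Jensen's inequality give
$\alpha^2\ge e^{-2\E[\lambda\mid\bz]}-\kappa$, and hence
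$\alpha\ge e^{-\E[\lambda\mid\bz]}-\sqrt\kappa$. Averaging over $\bz$,
\begin{align*}
\Pr\{F>\rho-\epsilon\}\ge e^{-\E\lambda}-\sqrt{\E\kappa}.
\end{align*}
Since $\rho$ and $\epsilon$ were arbitrary, \eqref{e:lambda} and
\eqref{e:squares} show that $\liminf\Pr\{F>\rho\}\ge\exp(-e^\rho)$ for
every $\rho$. Also, $\Pr\{F\le\rho\}\le e^\rho$ by \eqref{e:first}.
Fatou's lemma therefore applies to both terms of
\begin{align*}
\E F=\int_0^\infty\Pr\{F>\rho\}\dd\rho-\int_{-\infty}^0\Pr\{F\le\rho\}\dd\rho.
\end{align*}
A variable with tail $\exp(-e^\rho)$ has mean $-\gamma$, which proves the
claim.
\end{IEEEproof}

\begin{theorem}\label{t:sharp}
Let $L$ be normalized and split along a subspace $W$ of codimension $d$.
Then there is an admissible $\bX$ in $W$ such that
\begin{align}\label{e:sharp0}
\Delta(L)\ge\cD(\bX)+Z_d-o(1)
\end{align}
as $d\to\infty$, uniformly in $L$ and $W$. Consequently,
\begin{align}\label{e:sharp}
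\Delta_{n,k}\ge k\delta+Z_{n-k}-o(1)\quad\text{as }n-k\to\infty.
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $k=n-d$. In the notation of \eqref{e:split}, put
$b_i(\bx)\triangleq\h\dist(\bx,K+\bp_i)^2$ and
$\Theta(\bx)\triangleq\sum_ie^{-b_i(\bx)}$ for $\bx\in W$. The function
$\Theta$ is $P$-periodic. For almost all $\bx$, it is the sum of
$e^{-\|\bxi\|^2/2}$ over $\bxi\in(\bx+P)\cap\Omega(K)$. Hence
$e^{-\|\bxi\|^2/2}/(V(P)\Theta(\bxi))$, restricted to $\Omega(K)$, is the
density of an admissible vector $\bX$. Its divergence is
\begin{align}\label{e:dx}
\cD(\bX)=\frac k2\ln2\pi-\ln V(P)-\E\ln\Theta(\bx),
\end{align}
where $\bx$ is uniform modulo $K$.

Let $\by$ be independent of $\bx$ and uniform modulo $M$. Half the squared
distance from $[\bx\;\by]$ to $L$ has mean $n/2$, and it equals the
function $F(\by)$ of Lemma~\ref{l:weighted} with $b_i=b_i(\bx)$. Applying
that lemma for each $\bx$,
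\begin{align*}
\frac n2\ge Z_d-\frac d2\ln2\pi+\ln V(M)-\E\ln\Theta(\bx)-o(1).
\end{align*}
Now \eqref{e:sharp0} follows from \eqref{e:dx}, $V(L)=V(P)V(M)$, and
$\Delta(L)=(n/2)\ln(2\pi e)-\ln V(L)$. If $W$ is spanned by $k$
independent mirrors, then Lemma~\ref{l:key} gives \eqref{e:sharp}.
\end{IEEEproof}

\section{Lattices That Attain the Bounds}

Throughout this section, $t=t_*$, so that
\begin{align}\label{e:tstar}
\int_0^1\ln\theta_t(x)\dd x=\frac12\ln\frac\pi t-\delta.
\end{align}

\subsection{Glued $A_1\times\cdots\times A_1$}

The first construction is the random coding argument of
\cite{kudryashov07,wang08}. We include a proof for linear codes for
completeness.

\begin{lemma}\label{l:consA}
As $k\to\infty$, there are $k$-dimensional glued root lattices with loss
at most $(\delta+o(1))k$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma^2$ and $h$ be the second moment and the entropy of $f_t$. Then
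$0<h\le\ln2$, and $h=t\sigma^2+\h\ln(\pi/t)-\delta$ by \eqref{e:tstar}.
Fix $0<\epsilon<h/2$, let $r\triangleq\lfloor k(h-2\epsilon)/\ln2\rfloor$,
and let $\bH$ be a uniformly random binary $k\times r$ matrix. The lattice
\begin{align*}
L\triangleq\{\bz\in\Z^k\colon\bz\bH\equiv\bzero\ (\mathrm{mod}\ 2)\}
\end{align*}
lies between $2\Z^k$ and $\Z^k$, so it is of the form \eqref{e:glued}.
With probability tending to $1$, $\bH$ has rank $r$ and $V(L)=2^r$.

Let $\by$ be uniform in $[0,2)^k$. The $2^k$ integer vectors $\bz$ with
$\by-\bz\in[-1,1)^k$ are distinct modulo $2$, and their weights
$\prod_if_t(y_i-z_i)$ sum to $1$. If $\bz$ is drawn with these weights,
then the coordinates of $\by-\bz$ are i.i.d.\ with density $f_t$. Call
$\bz$ \emph{typical} if $\|\by-\bz\|^2\le k(\sigma^2+\epsilon)$ and its
weight is at most $e^{-k(h-\epsilon)}$. By the law of large numbers, with
probability tending to $1$, the typical vectors have total weight at least
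$1/2$. Their number is then at least $e^{k(h-\epsilon)}/2$.

Fix such a $\by$. If a typical vector is zero modulo $2$, then it lies in
$L$. Otherwise, the events $\bz\in L$ for typical $\bz$ are pairwise
independent with probability $2^{-r}$. By Chebyshev's inequality, the
probability that none occurs is at most $2e^{-k\epsilon}$. Since always
$\dist(\by,L)^2\le k$, some $\bH$ of rank $r$ gives
$Q(L)\le k(\sigma^2+\epsilon+o(1))$. By \eqref{e:loss},
$\Delta(L)\le k(\delta+(t+2)\epsilon+o(1))$, and $\epsilon$ is arbitrary.
\end{IEEEproof}

\subsection{Glued $A_1\times\cdots\times A_1\times M$}

When $k$ is fixed, a product with the lattice of Lemma~\ref{l:consA} loses
too much. We instead glue $k$ scaled copies of $A_1$ to a random lattice
$M$. The proof is a sieve in the spirit of Rogers \cite{rogers58} and
Schmidt \cite{schmidt58}. For $k=0$, the Poisson limit behind it is
Rogers' result.

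\begin{theorem}\label{t:upper}
For every fixed $k\ge0$, $\Delta_{n,k}\le k\delta+Z_n+o(1)$ as
$n\to\infty$.
\end{theorem}

\begin{IEEEproof}
Let $d=n-k$, and let $V$ be the volume of a $d$-dimensional ball of
squared radius $d/(2t)$. By Stirling's formula,
\begin{align}\label{e:vol}
\ln V=\frac d2\ln\frac\pi t+\frac d2-\frac12\ln(\pi d)+o(1).
\end{align}
Let $M'$ be a random lattice of volume $2^{-k}V$ in $\R^d$, and let
$\chi\colon M'\to\F_2^k$ be a uniformly random surjective homomorphism.
Its kernel $M$ has an $\mathrm{SL}_d(\R)$-invariant distribution, so it is
a random lattice of volume $V$. Define
\begin{align*}
L\triangleq\{[\bz\;\bc]\in\Z^k\times M'\colon
\bz\equiv\chi(\bc)\ (\mathrm{mod}\ 2)\}.
\end{align*}
This is a union of $2^k$ cosets of $2\Z^k\times M$. It has volume $V$, and
the first $k$ coordinate vectors are mirrors.

Given $M'$ and $\chi$, draw $\bx\in[0,1)^k$, $\be\in\{0,1\}^k$, and
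$\by\in\Omega(M')$ uniformly and independently. Then $[\bx+\be\;\;\by]$ is
uniform modulo $L$. Let
\begin{align*}
Y\triangleq t\dist([\bx+\be\;\;\by],L)^2-d/2
\end{align*}
and $\vartheta(\bx)\triangleq\prod_{i=1}^k\theta_t(x_i)$. We claim that for
every fixed $\bx$ and $\rho$,
\begin{align}\label{e:claim}
\limsup_{d\to\infty}\Pr\{Y>\rho\mid\bx\}\le\exp(-\vartheta(\bx)e^\rho).
\end{align}

Give each $\bc\in M'$ the \emph{label} $\be+\chi(\bc)\in\F_2^k$. Define
$\bxi$ by $\xi_i=x_i$ where the label is $0$ and $\xi_i=x_i-1$ where it is
$1$. Among the points of $L$ whose second part is $\bc$, the closest is at
squared distance $\|\bxi\|^2+\|\by-\bc\|^2$. With
$R^2\triangleq(d/2+\rho)/t$, call $\bc$ a \emph{hit} if this quantity is
at most $R^2$, and \emph{near} if $\|\by-\bc\|\le R$. Every hit is near,
and $Y>\rho$ if and only if there are no hits. The expected number of near
points is $2^k(1+2\rho/d)^{d/2}$, which is bounded.

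Call a set of near points \emph{good} if it is affinely independent and
primitive in $M'$, and all eigenvalues of the Gram matrix of its vectors
$(\by-\bc)/R$ exceed $1/2$. The empty set is good, and so is any subset of
a good set. The affine hull of a good set contains no further near point.
Indeed, by primitivity, any further point of $M'$ in the hull is
$\sum m_\bc\bc$ with integers $m_\bc$ such that $\sum m_\bc=1$ and
$\sum m_\bc^2\ge3$. Its squared distance from $\by$ exceeds $3R^2/2$.

Fix an even integer $m$, and let $B$ be the number of affinely independent
sets of at most $2m$ near points that are not good. As $d\to\infty$, the
zeta factors after \eqref{e:siegel} tend to $1$, and the Gram matrix of a
fixed number of independent uniform points in the unit ball tends to $\bI$
in probability. Hence \eqref{e:siegel} gives $\E B\to0$.

Let $N_j$ be the number of good sets of $j$ hits. We show that
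\begin{align}\label{e:sieve}
\mathbf 1\{\text{no hits}\}\le\sum_{j=0}^m(-1)^jN_j+4^mB.
\end{align}
If all sets of at most $m$ near points are good, then this follows from
Bonferroni's inequality. Otherwise, let $T$ be a minimal set of near
points that is not good, so that $|T|\le m$. It is affinely independent,
since otherwise one of its points would lie in the hull of a good set
formed by the others. Given a good set $S$ with $|S|\le m$, extend it to a
maximal affinely independent subset $S'$ of $S\cup T$. If $S'$ were good,
then it would contain all near points in its hull, including $T$, which is
impossible. So $S'$ is counted by $B$, and there are at most $4^mB$ good
sets with at most $m$ points. Since $N_0=1$, \eqref{e:sieve} holds in this
case too.

If $\chi$ were uniform among all homomorphisms, then the labels of a good
set would be independent and uniform. Conditioning on surjectivity changes
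any probability by at most $2^{k-d}$. Therefore \eqref{e:siegel} and
$\E B\to0$ give $\E N_j=v^j/j!+o(1)$ for $j\le m$, where
\begin{align*}
v\triangleq\sum_\bxi\Big(1+\frac{2(\rho-t\|\bxi\|^2)}d\Big)^{d/2}
\to\vartheta(\bx)e^\rho
\end{align*}
and the sum is over the $2^k$ values of $\bxi$. Taking expectations in
\eqref{e:sieve}, and letting first $d$ and then $m$ tend to infinity,
proves \eqref{e:claim}.

Because $L\supseteq2\Z^k\times M$, and the squared distance to $2\Z^k$
never exceeds $k$, \eqref{e:void} applied to $M$ gives
\begin{align*}
\Pr\{Y>\rho\}&\le\big(1+2(\rho-tk)/d\big)^{-d/2}\\
&\le\big(1+(\rho-tk)/2\big)^{-2}
\end{align*}
for $\rho\ge tk$ and $d\ge4$. This bound is integrable, so Fatou's lemma
allows us to integrate \eqref{e:claim} over $\bx$ and $\rho$. Using
\eqref{e:tstar},
\begin{align*}
\limsup\E Y\le-\gamma-\E\ln\vartheta(\bx)
=k\delta-\gamma-\frac k2\ln\frac\pi t.
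\end{align*}
Finally, $t\,\E Q(L)=d/2+\E Y$. Substituting this and \eqref{e:vol} into
\eqref{e:loss} yields $\E\Delta(L)\le k\delta+Z_d+o(1)$, and
$Z_d=Z_n+o(1)$.
\end{IEEEproof}

\section{The Limits of Gluing Root Lattices}

We first state the consequences that follow from Theorem~\ref{t:lower}
alone among our lower bounds.

\begin{theorem}\label{t:207}
The infimum of the NSM over all glued root lattices in all dimensions is
$G_*=0.059838\ldots$, and it is not attained. In every dimension, an
optimal lattice has mirror rank at most $207$. In particular, no glued
root lattice is optimal for $n\ge208$.
\end{theorem}

\begin{IEEEproof}
The first statement follows from Theorem~\ref{t:lower} and
Lemma~\ref{l:consA}. Suppose that an optimal lattice has mirror rank at
least $208$, so that $n\ge208$. Combining \eqref{e:lower} for $k=164$ with
\eqref{e:ord} and \eqref{e:beta},
\begin{align*}
164\,\delta\le\frac12\ln\frac{210}{46}+1+\frac4{208}<1.779.
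\end{align*}
But $164\,\delta>1.784$ by Lemma~\ref{l:delta}.
\end{IEEEproof}

Asymptotically, the cost per mirror is the same whether there is one
mirror or $n$.

\begin{theorem}\label{t:main}
As $n\to\infty$, uniformly for $1\le k\le n$,
\begin{align}
G_{n,k}=G_{n,0}\exp\Big(\big(2\delta+o(1)\big)\frac kn\Big).
\end{align}
In particular, for all sufficiently large $n$, no optimal lattice has a
mirror.
\end{theorem}

\begin{IEEEproof}
The statement is that $(\Delta_{n,k}-\Delta_n)/k\to\delta$ uniformly in
$k$. Products of normalized lattices show that
$\Delta_{n,k}\le\Delta_{k,k}+\Delta_{n-k}$, and
$\Delta_{n-k}\le\beta_{n-k}+2\le\Delta_n+2$. In the other direction, we
use \eqref{e:lower}, \eqref{e:beta}, and $\Delta_n\le\beta_n+2$. Thus, for
all $n\ge k$,
\begin{align*}
k\delta-\h\ln(1+k/2)-2\le\Delta_{n,k}-\Delta_n\le\Delta_{k,k}+2.
\end{align*}
By Lemma~\ref{l:consA}, for every $\epsilon>0$ there is a $k_0$ such that
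$(\Delta_{n,k}-\Delta_n)/k$ is within $\epsilon$ of $\delta$ whenever
$n\ge k>k_0$. For each of the finitely many $k=0,\ldots,k_0$,
Theorems~\ref{t:sharp} and~\ref{t:upper} give
$\Delta_{n,k}=k\delta+Z_n+o(1)$.
\end{IEEEproof}

The lattice $K_{12}$ has no mirrors, but it has \emph{complex
reflections,} which fix subspaces of codimension $2$ \cite[Ch.~4]{splag}.
Such symmetries are eventually ruled out as well.

\begin{theorem}
For every fixed $r$ and all sufficiently large $n$, the identity is the
only symmetry of an optimal $n$-dimensional lattice that fixes a subspace
of codimension at most $r$ pointwise.
\end{theorem}

\begin{IEEEproof}
Let $\bR\ne\bI$ be such a symmetry of a normalized lattice $L$, and let
$W$ be the orthogonal complement of its fixed space. The map $\bR-\bI$
sends $L$ into itself and has image $W$ and kernel $W^\perp$, so $L$
splits along $W$. For each nonzero $\bp\in P$, the vector $\bp(\bR-\bI)$
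is a nonzero vector of $K$ of length at most $2\|\bp\|$. By Minkowski's
theorem, the product of the minimum distances of $P$ and $P^*$ is at most
$r$. Hence $K$ has a nonzero vector of length at most $2\sqrt r$, or $P^*$
has a nonzero vector $\bw$ of length at most $\sqrt r$.

Let $\bX$ be admissible. In the first case, it is confined to a symmetric
slab of half-width $\sqrt r$. In the second case,
$\E\cos(2\pi\bw\cdot\bX)=0$, whereas this mean is at least $e^{-2\pi^2r}$
for a standard Gaussian. Either way, the total variation distance between
$\bX$ and the standard Gaussian is at least some $\epsilon_r>0$ that
depends only on $r$. By Pinsker's inequality and \eqref{e:sharp0},
$\Delta(L)\ge2\epsilon_r^2+Z_n-o(1)$. Since $\Delta_n\le Z_n+o(1)$ by
Theorem~\ref{t:upper}, $L$ is not optimal if $n$ is large.
\end{IEEEproof}

\section{Conclusions}

Gluing root lattices, which gives an NSM of $0.070031$ in 12 dimensions
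\cite{glued}, can bring the NSM arbitrarily close to $0.059838\ldots$ in
higher dimensions but never below it. The limit is approached already with
copies of $A_1$. Larger root lattices, unequal scale factors, and sets of
glue words that are not groups do not lower it. The reason is that every
independent mirror asymptotically adds $\delta=0.01088\ldots$ to the loss.

To reach an optimal lattice above 207 dimensions by gluing, one must
therefore use components that are not root lattices or glue vectors
outside the scaled duals. Both options are used in the lattices for
dimensions 13 and 14 in \cite{parametric}, which suggests that 207 is far
from the true threshold. Our results do not decide whether the glued
$D_6\times D_6$ is optimal, and we have not computed the dimension beyond
which a single mirror is excluded. What is the last dimension in which a
glued root lattice is the optimal lattice quantizer?

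\end{document}
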